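# DENSITY RATIOS NEED LEVERAGE: ASYMPTOTIC LIMITS OF PRIOR-GUIDED IMPORTANCE WEIGHTING IN REGULAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prior-guided importance weighting (PGIW) fine-tunes a model with sample weights built from the ratio of pretrained to fine-tuned likelihoods. Its optimal balancing weight $\alpha^*$ divides the asymptotic Kullback–Leibler risk by $1+\alpha^*$. We determine how far this can be improved, in the worst case over well-specified regular models, as the sample size grows at fixed dimension $d$. Among nonrandom log-Lipschitz functions of the ratio alone, PGIW is optimal. One more number per example, its leverage, changes the answer. The relative risk then falls from the best linear error to the best nonlinear error in a scalar Gaussian denoising problem, whose signal is the standardized log ratio. As $d\to\infty$, no estimator does better in the worst case, even with the pretraining data. The upper bound does not require the pretrained model to be near the target, and the gain can be arbitrarily large. If the pretrained model is wrong only on an $\varepsilon$ share of the leverage, ratio-only weights may gain almost nothing. Clipping the ratio at a leverage-dependent level multiplies the risk by at most $2\varepsilon\log(e/\varepsilon)$.

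## 1 INTRODUCTION

Supervised fine-tuning must combine a small target sample with a pretrained model whose training data are usually unavailable. PGIW (Anonymous, 2026) does this through sample weights. Example $i$ receives weight $1+\alpha r_i$, where $r_i$ is its pretrained likelihood divided by its fine-tuned likelihood. With $N$ examples and a parameter shift of order $N^{-1/2}$, the optimal $\alpha^*$ lowers the Kullback–Leibler (K-L) risk from $d/(2N)$ to $d/(2N(1+\alpha^*))$. This matches optimally weighted training on the pretraining data themselves (Zhang et al., 2026).

That guarantee depends only on the total size of the shift. A pretrained model that is exact on most inputs and badly wrong on a few has $\alpha^*\approx0$ and is almost ignored. Yet the ratios $r_i$ carry information about where it is wrong. We ask whether other weights can use this information in every model, without a preferred basis for the parameters.

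The answer depends on the *shift profile* $\pi$: the distribution over examples of the absolute log ratio, measured in units of its sampling noise. Let $\mathrm{Lin}(\pi)$ and $M(\pi)$ be the smallest linear and unrestricted mean squared errors for a signal with this profile in unit Gaussian noise. PGIW's factor $1/(1+\alpha^*)$ is $\mathrm{Lin}(\pi)$.

Our contributions follow. Unless stated otherwise, they concern well-specified regular models with $N\to\infty$ at fixed $d$.

- **Theory.** In the worst case over models, no nonrandom log-Lipschitz function of the ratio beats $\mathrm{Lin}(\pi)$ (Theorem 1). Weights that also use leverage achieve at most $M(\pi)$, to any accuracy, in every model (Theorem 2). For large $d$, no estimator improves on $M(\pi)$ in the worst case (Theorem 3).
- **Algorithm.** One weighted refit, with a weight function learned from the observed ratios, is minimax as $d\to\infty$ over every class of profiles with a bounded $p$-th moment, $0\le p\le2$. It does not need to know the class (Theorem 5, Corollary 6).
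- **Examples.** Concentrated shifts separate the two kinds of weights by an unbounded factor (Corollary 7). For linear-Gaussian models with balanced designs, the gain from clipping needs only $N\gg d\log N$ (Proposition 8).

## 2 PRELIMINARIES

### 2.1 Regular Models and Weighted Likelihood

A sample $x=(z,y)$ has law $P_\theta$, formed from a fixed input law and a conditional density $p_\theta(y\mid z)$. Write $\ell_\theta(x)=\log p_\theta(y\mid z)$. The model is **regular** if:

1. the parameter set $\Theta\subset\mathbb R^d$ is compact and convex;
2. the first three $\theta$-derivatives of $\ell_\theta(x)$ exist and are bounded uniformly in $(x,\theta)$;
3. $\theta\mapsto P_\theta$ is injective, and the Fisher information $J(\theta)$ is positive definite on $\Theta$.

The target $\theta_*$ lies in a fixed compact subset of the interior of $\Theta$. We observe $x_1,\dots,x_N$ i.i.d. from $P_{\theta_*}$, and $\hat\theta$ is the maximum likelihood estimator. A **weighted refit** is a maximizer $\tilde\theta$ of $\sum_iw_i\ell_\theta(x_i)$ over $\Theta$.

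### 2.2 Estimation in Gaussian Noise

Let $\pi$ be a law on $[0,\infty)$, and let $H$ be symmetric with $|H|\sim\pi$. Let $G$ be an independent standard normal, with density $\phi$. Put $T=H+G$, with density $f$, and $m(\pi)=\mathbb EH^2$. Tweedie's formula $\mathbb E[G\mid T]=-f'(T)/f(T)$ gives

$$M(\pi):=\mathbb E\operatorname{Var}(H\mid T)=1-\int\frac{f'^2}{f}\ \le\ \mathrm{Lin}(\pi):=\frac{m(\pi)}{1+m(\pi)}.\tag{1}$$

Equality requires $H$ to be Gaussian. We set $\mathrm{Lin}=1$ when $m=\infty$. We also use $M_R(\pi)=1-\int_{-R}^Rf'^2/f$, which decreases to $M(\pi)$ as $R\to\infty$.

A function $\psi$ is **admissible** if it is odd, Lipschitz, and constant on some half-line $[R,\infty)$. By Stein's identity, the denoiser $T-\psi(T)$ has error

$$\rho_\psi(\pi):=\mathbb E(\psi(T)-G)^2=1+\mathbb E[\psi(T)^2-2\psi'(T)].\tag{2}$$

### 2.3 Problem Formulation

The pretrained model is any positive conditional density $p_0$, treated as known and nonrandom. It may lie outside the model. Both $p_0$ and $\theta_*$ may vary with $N$. The **relative risk** is

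$$\mathcal R(\tilde\theta)=\frac{2N}{d}\,\mathbb E\,D(P_{\theta_*}\|P_{\tilde\theta}),$$

so plain fine-tuning has relative risk $1+o(1)$.

Let $s(x)=\nabla\ell_{\theta_*}(x)$ and $\sigma(x)^2=s(x)^\top J(\theta_*)^{-1}s(x)$. Since $\mathbb E\sigma^2=d$, the **leverage measure** $\nu(dx)=\sigma(x)^2P_{\theta_*}(dx)/d$ is a probability measure. The **shift profile** $\pi$ is the law under $\nu$ of $|h|$, where

$$h(x)=\frac{\sqrt N}{\sigma(x)}\log\frac{p_0(y\mid z)}{p_{\theta_*}(y\mid z)}.$$

The observable quantities are the ratio and the leverage,

$$r_i=\frac{p_0(y_i\mid z_i)}{p_{\hat\theta}(y_i\mid z_i)},\qquad \lambda_i=\hat s_i^\top\Big(\sum_j\hat s_j\hat s_j^\top\Big)^{+}\hat s_i,\qquad \hat s_i=\nabla\ell_{\hat\theta}(x_i).\tag{3}$$

They always satisfy $0\le\lambda_i\le1$ and $\sum_i\lambda_i\le d$.

**The benchmark.** PGIW assumes $p_0=p_{\theta_{\rm pre}}$ with $\|\theta_{\rm pre}-\theta_*\|=O(N^{-1/2})$. Its experiments use the infinite-pretraining weight $\alpha^*=1/(Nt)$, where $t=\|\theta_{\rm pre}-\theta_*\|^2_{J(\theta_{\rm pre})}/d$. In this regime $m(\pi)=Nt+o(1)$, and

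$$\mathcal R(\text{PGIW})=\frac1{1+\alpha^*}+o(1)=\mathrm{Lin}(\pi)+o(1).\tag{4}$$

Appendix A.1 verifies this under our assumptions.

**Table models.** Both lower bounds use the same regular family. The input is $j\in\{1,\dots,d\}$ with probability $q_j>0$, the label is $y=\pm1$, and

$$p_\theta(y\mid j)=\frac{e^{y\theta_j}}{2\cosh\theta_j},\qquad\Theta=[-1,1]^d,\qquad\theta_{\rm pre}=0.$$

The target with *shift* $v\in\mathbb R^d$ is $\theta_{*,j}=v_j/\sqrt{Nq_j}$, which satisfies PGIW's closeness assumption. Every input has $\nu$-mass $1/d$. Also $|h(j,y)|\to|v_j|$, and $h(j,y)=0$ when $v_j=0$. So the profile converges to the empirical law of the $|v_j|$.

## 3 LIMITS OF PRIOR-GUIDED WEIGHTING

### 3.1 Theory of Ratio-Only Weights

A **ratio-only rule** sets $\log w_i=\gamma_N(\log r_i)$, where the $\gamma_N$ are nonrandom functions with a common Lipschitz constant. They may be chosen with knowledge of the model and the true target. The class contains PGIW with any sequence of balancing weights, the powers $r^b$, and ratios clipped at levels common to all examples.

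The *self-consistent* version of a rule puts the final model in the denominator of $r_i$. Its output maximizes the likelihood weighted by its own ratios.

**Theorem 1.** *(proved in Appendix A.2) Let $\pi$ be the empirical law of finitely many nonnegative numbers, and let $\delta>0$. There are table models of arbitrarily large dimension, each with a shift whose limiting profile is $\pi$, on which every ratio-only rule satisfies*

$$\liminf_{N\to\infty}\mathcal R\ \ge\ \mathrm{Lin}(\pi)-\delta.$$

*The same holds for self-consistent rules with nondecreasing $\gamma_N$.*

By (4), PGIW is therefore worst-case optimal in this class. The obstruction is one of scale. A given log ratio can be strong evidence on a frequent input and pure noise on a rare one. When input frequencies span many scales, a single weight function can do no better than linear shrinkage.

### 3.2 Theory of Leverage-Scaled Weights

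Leverage supplies the missing scale. For admissible $\psi$, let $\tilde\theta_\psi$ be the refit with

$$w_i=\exp\big(\sqrt{\lambda_i}\,\psi(T_i)\big),\qquad T_i=\frac{\log r_i}{\sqrt{\lambda_i}},\tag{5}$$

where $T_i=0$ if $\lambda_i=0$. For a linear function $\psi$ the leverage would cancel, and (5) would reduce to PGIW to first order.

**Theorem 2.** *(proved in Appendix A.3) For every regular model and admissible $\psi$,*

$$\mathcal R(\tilde\theta_\psi)\le\rho_\psi(\pi)+o(1)$$

*as $N\to\infty$, uniformly over targets $\theta_*$ and all pretrained densities $p_0$. Moreover, $\inf_\psi\rho_\psi(\pi)=M(\pi)$ for every $\pi$.*

Thus the error of a scalar denoiser bounds a fine-tuning risk in every regular model. The next theorem shows that no further information improves this guarantee.

**Theorem 3.** *(proved in Appendix A.4) Let $\pi$ be a law on $[0,\infty)$. Let $\mathcal E\subset\mathbb R^d$ be a Borel set that contains a vector of i.i.d. copies of $H$ with probability at least $1-\eta$, where $\eta<1$. In the table model with $q_j=1/d$, every sequence of estimators, even with unlimited pretraining data, satisfies*

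$$\sup_{v\in\mathcal E}\ \limsup_{N\to\infty}\ \mathcal R\ \ge\ M(\pi)-5\sqrt\eta.$$

For instance, $\mathcal E$ may consist of the shifts whose limiting profile lies in a given weak neighborhood of $\pi$. Then $\eta\to0$ as $d\to\infty$.

**Remark 4.** The scalar theory of $M(\pi)$ is classical, and so is denoising in a tight frame. The new step in Theorem 2 is that a weighted refit carries out such a denoiser, using the per-example scores as the frame. Theorem 3 applies standard local asymptotic theory to show that the resulting bound is exact.

### 3.3 Practical Algorithm

Like $\alpha^*$, the best $\psi$ depends on the unknown target. We select it by minimizing an empirical version of (2).

Let $d\ge3$, $R\ge1$ and $B=C_0\sqrt{\log d}$, where $C_0$ is the absolute constant of Lemma 10. Let $\Psi_R$ be the convex set of odd $C^1$ functions that vanish outside $[-R-1,R+1]$ and satisfy

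$$|\psi|\le B,\qquad|\psi'|\le B^2,\qquad\operatorname{Lip}(\psi')\le B^3.$$

**Algorithm 1: Leverage-scaled weighting**

1. Fit $\hat\theta$, and compute $r_i$, $\lambda_i$ and $T_i$ from (3) and (5).
2. Choose $\hat\psi\in\Psi_R$ to minimize the convex quadratic
$$\hat S(\psi)=1+\frac1d\sum_i\lambda_i\big[\psi(T_i)^2-2\psi'(T_i)\big].$$
3. Return the refit $\tilde\theta_{\hat\psi}$.

The $T_i$ are strongly dependent, since they share the error of $\hat\theta$. We show that their leverage-weighted averages nevertheless obey, asymptotically, the variance bound for $d$ independent observations.

**Theorem 5.** *(proved in Appendix A.5) There is an absolute constant $C$ such that, in every regular model with $d\ge3$, Algorithm 1 satisfies*

$$\mathcal R\le M_R(\pi)+\frac{CR\log^{3/2}d}{\sqrt d}+o(1)$$

*as $N\to\infty$, uniformly over $\theta_*$ and $p_0$. Moreover, $M_R(\pi)\le\mathrm{Lin}(\pi)+\sqrt3/R$.*

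With $R=d^{1/4}$, the asymptotic risk never exceeds that of oracle-tuned PGIW by more than $O(d^{-1/4}\log^{3/2}d)$.

For $0\le p\le2$ and $\tau>0$, let $\mathcal C=\{\pi:\int h^p\,d\pi\le\tau\}$, where $h^0=\mathbf 1\{h>0\}$. Put $\beta_p(\tau)=\sup_{\mathcal C}M$.

**Corollary 6.** *(proved in Appendix A.6) With the outer supremum over regular models of dimension $d$,*

$$\lim_{d\to\infty}\ \sup_{\rm models}\ \limsup_{N\to\infty}\ \inf_{\tilde\theta}\ \sup_{(\theta_*,p_0):\,\pi\in\mathcal C}\mathcal R(\tilde\theta)=\beta_p(\tau).$$

*Algorithm 1 with $R=d^{1/4}$ attains this limit for all $p$ and $\tau$ simultaneously.*

For $p=2$, (1) gives $\beta_2(\tau)=\tau/(1+\tau)$. PGIW's value is therefore minimax when only $t$ is constrained. For $p<2$, it is known that $\beta_p(\tau)\sim\tau(2\log(1/\tau))^{1-p/2}$ as $\tau\to0$ (Donoho & Johnstone, 1994; Johnstone, 2019, Chapters 8 and 13).

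## 4 EXAMPLES

### 4.1 Concentrated Shifts

Call a shift **$\varepsilon$-concentrated** if $\nu\{p_0\ne p_{\theta_*}\}\le\varepsilon$, where $0<\varepsilon<1$. The error on that set may be arbitrarily large. Take $c=\sqrt{2\log(1/\varepsilon)}$ and $\psi(u)=\max(-c,\min(u,c))$. Then (5) becomes

$$w_i=r_i\ \text{ clipped to }\ \big[e^{-c\sqrt{\lambda_i}},\ e^{c\sqrt{\lambda_i}}\big].\tag{6}$$

**Corollary 7.** *In every regular model, the weights (6) give $\mathcal R\le2\varepsilon\log(e/\varepsilon)+o(1)$, uniformly over $\varepsilon$-concentrated shifts. For every $\delta>0$, there is a table model and an $\varepsilon$-concentrated shift on which every ratio-only rule has $\liminf\mathcal R\ge1-\delta$.*

*Proof.* At signal zero the scalar error is $2\int_0^\infty u^2\phi(u+c)\,du\le e^{-c^2/2}=\varepsilon$. At any signal it is at most $1+c^2$, by (2). Theorem 2 therefore gives the bound $\varepsilon(2+c^2)$. For the second claim, apply Theorem 1 to $(1-\varepsilon')\delta_0+\varepsilon'\delta_A$, with rational $\varepsilon'\in(0,\varepsilon]$ and $A$ large. □

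By Corollary 6 with $p=0$, the leading constant 2 is optimal as $\varepsilon\to0$.

### 4.2 Growing Dimension

The gain from clipping does not depend on holding $d$ fixed. Consider $y_i\sim\mathcal N(z_i^\top\theta_*,1)$ with a fixed design of rank $d$, and average the K-L divergence over the design. Let $\kappa_i$ be the diagonal entries of the hat matrix.

**Proposition 8.** *(proved in Appendix A.7) Fix $\varepsilon\in(0,1)$, and let $d$ vary with $N$ so that $\max_i\kappa_i\log N\to0$. Suppose $p_0(\cdot\mid z_i)$ is the target density for all $i$ outside a fixed set $A$ with $\sum_{i\in A}\kappa_i\le\varepsilon d$. Then weighted least squares with the weights (6) satisfies*

$$\limsup\mathcal R\le\varepsilon+\varepsilon\big(1+\sqrt{2\log(1/\varepsilon)}\big)^2.$$

When $\max_i\kappa_i=O(d/N)$, the condition is $N\gg d\log N$.

## 5 RELATED WORK

The closest results are the linear risk formulas of Anonymous (2026) and Zhang et al. (2026), which follow Tong et al. (2021). Wang & Lin (2026) develop James–Stein-type transfer from summary statistics. Chen & Feng (2026) prove a limit for nonnegative reweighting in transfer classification, caused by reversed source labels. Sparse-contrast methods (Bastani, 2021; Li et al., 2022) exploit sparsity in a known parameter basis, whereas the shift profile is invariant under reparametrization. Pretrained likelihoods also guide the weights of Sanyal et al. (2025) and Wang et al. (2026). Ratio clipping is familiar as a device for controlling variance or step size (Ionides, 2008; Schulman et al., 2017).

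Several ideas in our proofs come from earlier work. Henmi et al. (2007) showed that an estimated denominator reduces importance-sampling noise. Clipped shrinkage goes back to Efron & Morris (1971), and Armstrong et al. (2023) use it to combine a biased and an unbiased estimator. The tight-frame inequality, and its use with Stein's risk estimate, appear in Raphan & Simoncelli (2008). Step 2 of Algorithm 1 is score matching (Cox, 1985; Hyvärinen, 2005). Adaptation to the scalar Bayes risk is known for independent normal means (Brown & Greenshtein, 2009; Jiang & Zhang, 2009). Lemma 11 is a variance form of the geometric Brascamp–Lieb inequality, which Han & Zhang (2026) apply to empirical Bayes with correlated noise. The proof of Theorem 1 is a Hunt–Stein argument for the scale group.

## 6 CONCLUSION

Asymptotically, and in the worst case over regular models, PGIW is the best nonrandom log-Lipschitz weighting based on the density ratio alone. Adding leverage replaces its linear error $\mathrm{Lin}(\pi)$ by the Bayes error $M(\pi)$, which can be smaller by any factor. In large dimension, neither a different estimator nor the pretraining data improve this worst-case value.

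## REFERENCES

Anonymous. Prior-guided importance weighting for supervised fine-tuning of multimodal large language models. Submitted to ICLR 2027, 2026.

T. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. arXiv:2305.14265, 2023.

H. Bastani. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 2021.

L. Brown and E. Greenshtein. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist.*, 2009.

A. Chen and Y. Feng. Reweighting for transfer classification: Exact risk conversion and minimax adaptation. arXiv:2611.08876, 2026.

D. D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.*, 1985.

D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 1994.

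B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *JASA*, 1971.

Q. Han and C.-H. Zhang. Empirical Bayes for correlated Gaussian sequence model. Preprint, 2026 (cited from memory).

M. Henmi, R. Yoshida, and S. Eguchi. Importance sampling via the estimated sampler. *Biometrika*, 2007.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

E. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.

I. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, 2019.

S. Li, T. Cai, and H. Li. Transfer learning for high-dimensional linear regression. *JRSS B*, 2022.

M. Raphan and E. Simoncelli. Optimal denoising in redundant representations. *IEEE Trans. Image Process.*, 2008.

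S. Sanyal et al. Upweighting easy samples in fine-tuning mitigates forgetting. *ICML*, 2025.

J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

X. Tong, X. Xu, S.-L. Huang, and L. Zheng. A mathematical framework for quantifying transferability in multi-source transfer learning. *NeurIPS*, 2021.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

K. Wang, S. Li, M. Salzmann, and P. Frossard. PriFT: Guiding supervised fine-tuning with pretrained priors. arXiv:2606.09396, 2026.

R. Wang and X. Lin. Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981, 2026.

Q. Zhang et al. Unified optimization of source weights and transfer quantities in multi-source transfer learning: An asymptotic framework. arXiv:2601.10779, 2026.

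## APPENDIX

## A PROOF

### A.1 Linearization of the Refit

To prove uniformity, we argue along an arbitrary sequence of pairs $(\theta_*,p_0)$. Change coordinates linearly so that $J(\theta_*)=I$. These changes are uniformly bounded, with bounded inverses, and they preserve $r_i$ and $\lambda_i$. Constants in this subsection may depend on the model and the class $\Psi$ below, but not on $N$, $\theta_*$ or $p_0$.

Put $u_x=s(x)/\sigma(x)$, so that

$$\int u_xu_x^\top\,d\nu=I/d.\tag{7}$$

For $\xi\in\mathbb R^d$, let $G_x=-u_x^\top\xi$ and $T_x=h(x)+G_x$. Define

$$\Delta_\psi(\xi)=\xi+d\int\psi(T_x)u_x\,d\nu,\qquad S_\psi(\xi)=1+\int(\psi^2-2\psi')(T_x)\,d\nu.$$

Finally, let $\xi_N=N^{-1/2}\sum_is(x_i)$.

**Lemma 9.** *Let $\Psi$ be either $\Psi_R$ or a single admissible function. For any data-dependent $\hat\psi\in\Psi$,*

$$\mathcal R(\tilde\theta_{\hat\psi})=d^{-1}\mathbb E\|\Delta_{\hat\psi}(\xi_N)\|^2+o(1).$$

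*Also, $\mathbb E\sup_{\psi\in\Psi_R}|\hat S(\psi)-S_\psi(\xi_N)|=o(1)$.*

*Proof.* **Step 1: moments.** Taylor's theorem, compactness and injectivity give

$$D(P_{\theta_*}\|P_{\theta_*+e})=\tfrac12\|e\|^2+O(\|e\|^3),\qquad D(P_{\theta_*}\|P_{\theta_*+e})\ge c_1\|e\|^2.\tag{8}$$

Let $V_N=\sup_\theta\|N^{-1/2}\sum_i(\nabla\ell_\theta(x_i)-\mathbb E\nabla\ell_\theta)\|$. The gradients are bounded and Lipschitz in $\theta$. The entropy bound for empirical processes therefore gives $\mathbb EV_N^4\le C$ (van der Vaart & Wellner, 1996, Theorem 2.14.1).

Since $|w_i-1|\le C\sqrt{\lambda_i}$ and $\sum_i\lambda_i\le d$, we have $N^{-1}\sum_i|w_i-1|\le C/\sqrt N$. Let $Q(\theta)=N^{-1}\sum_iw_i\ell_\theta(x_i)$. Its gradient differs from $\mathbb E\nabla\ell_\theta$ by at most $(V_N+C)/\sqrt N$. For $e=\tilde\theta-\theta_*$, the inequality $Q(\tilde\theta)\ge Q(\theta_*)$ gives

$$c_1\|e\|^2\le D(P_{\theta_*}\|P_{\tilde\theta})\le(V_N+C)\|e\|/\sqrt N.$$

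Thus $\sqrt N\|e\|\le C(V_N+1)$. The same holds for $\hat\theta$.

**Step 2: the score equation.** With probability tending to one, $\tilde\theta$ is interior. The Hessian of $Q$ is $-I+o_p(1)$ on the segment from $\theta_*$ to $\tilde\theta$. Hence

$$\sqrt Ne=\xi_N+\frac1N\sum_i\sqrt N(w_i-1)s(x_i)+o_p(1).\tag{9}$$

In particular, $\sqrt N(\hat\theta-\theta_*)=\xi_N+o_p(1)$.

**Step 3: the weights.** Let $a(x)=\sqrt N\log(p_0/p_{\theta_*})(y\mid z)$. Uniformly in $i$,

$$\sqrt N\log r_i=a(x_i)-s(x_i)^\top\xi_N+o_p(1),\qquad\sqrt{N\lambda_i}=\sigma(x_i)+o_p(1).$$

The first relation expands only $\ell_{\hat\theta}-\ell_{\theta_*}$, so it needs no assumption on $p_0$. The second follows from $N^{-1}\sum_i\hat s_i\hat s_i^\top=I+o_p(1)$ and $\max_i\|\hat s_i-s(x_i)\|=o_p(1)$.

Define $\bar\psi(a,\sigma)=\sigma\psi(a/\sigma)$ and $\bar\psi(a,0)=0$. At $u=a/\sigma$, its partial derivatives are $\psi'(u)$ and $\psi(u)-u\psi'(u)$. Both are bounded, so $\bar\psi$ is Lipschitz on $\mathbb R\times[0,\infty)$, uniformly over $\Psi$. Since $\sqrt N\log w_i=\bar\psi(\sqrt N\log r_i,\sqrt{N\lambda_i})$, we obtain, uniformly in $i$ and $\psi$,

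$$\sqrt N(w_i-1)=\bar\psi\big(a(x_i)-s(x_i)^\top\xi_N,\ \sigma(x_i)\big)+o_p(1).$$

**Step 4: averaging.** The functions $\bar\psi(a-s^\top\xi,\sigma)s$ of $x$ are uniformly bounded. They are Lipschitz in $\xi$, and in $\psi$ for the supremum norm, with constants free of $a$. The set $\Psi$ is totally bounded in that norm.

A finite net and Chebyshev's inequality now give a law of large numbers that is uniform over $\Psi$ and bounded sets of $\xi$. As $\xi_N$ is tight, (9) becomes $\sqrt Ne=\Delta_{\hat\psi}(\xi_N)+o_p(1)$. Both $\sqrt Ne$ and $\Delta_{\hat\psi}(\xi_N)$ have bounded fourth moments, so (8) yields the first claim.

For $\psi\in\Psi_R$, the functions $F=\psi^2-2\psi'$ are uniformly Lipschitz with a common compact support. Also

$$N\lambda_iF(T_i)=\sqrt{N\lambda_i}\ \bar F\big(\sqrt N\log r_i,\sqrt{N\lambda_i}\big).$$

Steps 3 and 4 therefore give $\sup_\psi|\hat S(\psi)-S_\psi(\xi_N)|=o_p(1)$. This supremum is bounded, which proves the second claim. □

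**Verification of (4).** Normalize the PGIW weights to $w_i=1+b(r_i-1)$, where $b=\alpha/(1+\alpha)$. Let $v=\sqrt N(\theta_{\rm pre}-\theta_*)$, which is bounded. Then $\sqrt N|w_i-1|\le C(V_N+1)$, so Steps 1 and 2 apply. Since $\sqrt N(w_i-1)=b\,s(x_i)^\top(v-\xi_N)+o_p(1)$, equation (9) gives

$$\mathcal R=(1-b)^2+b^2\|v\|^2/d+o(1).$$

Also $a=s^\top v+O(N^{-1/2})$, so both $m(\pi)$ and $Nt$ equal $\|v\|^2/d+o(1)$. Substituting $b=1/(1+Nt)$ gives (4).

### A.2 Proof of Theorem 1

*Proof.* Let $\pi$ be the empirical law of $v_1,\dots,v_n$, and write $m=m(\pi)$. Index the inputs by $(k,l)\in\{1,\dots,K\}\times\{1,\dots,n\}$. Give input $(k,l)$ the shift $v_l$ and a probability proportional to $e^{-2k\eta}$. We choose $\eta$ and $K$ below, independently of the rule.

**Reduction to one function.** At input $j$ and label $y$, the log ratio is $-y\hat\theta_j+\log\cosh\hat\theta_j$. The weighted estimate is half the log ratio of the weighted label counts. With probability tending to one, therefore, $\tilde\theta_j=\hat\theta_j+b_N(\hat\theta_j)$, where

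$$b_N(\theta)=\tfrac12\big[\gamma_N(-\theta+\log\cosh\theta)-\gamma_N(\theta+\log\cosh\theta)\big].$$

The function $b_N$ is odd and uniformly Lipschitz.

A self-consistent rule instead solves $\tilde\theta_j=\hat\theta_j+b_N(\tilde\theta_j)$. If $\gamma_N$ is nondecreasing, then $b_N$ is nonincreasing. The solution is then unique, and is an odd 1-Lipschitz function of $\hat\theta_j$.

In both cases $\sqrt N\tilde\theta_j=g_N(\sqrt N\hat\theta_j)$, where $g_N$ is odd, uniformly Lipschitz, and the same for all $j$. Pass to a subsequence that attains $\liminf\mathcal R$ and along which $g_N\to g$ locally uniformly. Since $\sqrt{Nq_j}\,\hat\theta_j$ converges in law to $v_j+G$, Fatou's lemma gives

$$\liminf\mathcal R\ge\frac1d\sum_j\mathbb E\Big(\sqrt{q_j}\,g\big((v_j+G)/\sqrt{q_j}\big)-v_j\Big)^2.$$

Because $g$ is odd, $g(a)/a$ is a function of $\log|a|$, and the signs of the $v_j$ do not matter. So for some function $\beta$ the right side equals

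$$\frac1K\sum_{k=1}^K\mathbb E\big(T\,\beta(\log|T|+k\eta)-H\big)^2.\tag{10}$$

**Averaging over scales.** Define

$$W(\tau,b)=\sum_{\pm}e^\tau\,\mathbb E\big[\phi(\pm e^\tau-H)(\pm e^\tau b-H)^2\big]\ge0.$$

This is a quadratic in $b$ whose coefficients are continuous and integrable in $\tau$. Moreover,

$$\int W(\tau,b)\,d\tau=\mathbb E(bT-H)^2=(1+m)b^2-2mb+m,$$

which has minimum $\mathrm{Lin}(\pi)$. The minimum of a quadratic is continuous in its coefficients when the leading one is positive. We can therefore choose $A$ large, and then $\eta$ small, so that for all real $a$ and $b$,

$$\eta\sum_{k\in\mathbb Z:\ |a-k\eta|\le A}W(a-k\eta,b)\ge\mathrm{Lin}(\pi)-\delta/2.$$

Here we used that Riemann sums on $[-A,A]$ converge uniformly in the offset of the grid.

For $a\in[A+\eta,K\eta-A]$, every index in this sum lies in $\{1,\dots,K\}$. Substituting $a=\log|T|+k\eta$ in (10) gives

$$\frac1K\int\sum_{k=1}^KW(a-k\eta,\beta(a))\,da\ \ge\ \frac{K\eta-2A-\eta}{K\eta}\big(\mathrm{Lin}(\pi)-\delta/2\big).$$

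This is at least $\mathrm{Lin}(\pi)-\delta$ for all large $K$. □

### A.3 Proof of Theorem 2

We first approximate the optimal scalar function. Tweedie's formula and Jensen's inequality give, for every Borel set $A$,

$$\int_Af'^2/f\le\mathbb E[G^2;\ T\in A].\tag{11}$$

**Lemma 10.** *There are absolute constants $C_0$ and $C$ such that, for all $d\ge3$, $R\ge1$ and $\pi$, some $\psi\in\Psi_R$ has $\rho_\psi(\pi)\le M_R(\pi)+C\sqrt{R/d}$.*

*Proof.* Let $b=\sqrt{2\log d}$. Treating $|u|\le b$ and $|u|>b$ separately gives $|\phi^{(k)}(u)|\le Cb^k(\phi(u)+1/d)$ for $k\le3$. Hence $|f^{(k)}|\le2Cb^kf$ wherever $f\ge1/d$. On that set, $(\log f)^{(k)}=O(b^k)$ for $k=1,2,3$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Set

$$\omega(u)=\chi(R+1-|u|)\,\chi\big(\log(d\,f(u))\big),\qquad\psi=-\omega f'/f.$$

Then $\psi$ is odd, and $\psi^{(k)}=O(b^{k+1})$ for $k=0,1,2$. So $\psi\in\Psi_R$ for a suitable $C_0$. Integrating by parts in (2),

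$$\rho_\psi(\pi)=1-\int(2\omega-\omega^2)\frac{f'^2}f\le M_R(\pi)+\int_A\frac{f'^2}f,$$

where $A=\{|u|\le R,\ f(u)<e/d\}$. Since $\mathbb P(T\in A)\le2eR/d$, inequality (11) and Cauchy–Schwarz finish the proof. □

*Proof of Theorem 2.* By (7), $\Delta_\psi(\xi)=d\int(\psi(T_x)-G_x)u_x\,d\nu$. Also by (7), the coordinates of $\sqrt d\,u_x$ are orthonormal in $L^2(\nu)$. Bessel's inequality gives

$$d^{-1}\|\Delta_\psi(\xi)\|^2\le L_\psi(\xi):=\int(\psi(T_x)-G_x)^2\,d\nu.\tag{12}$$

Uniformly in $h$,

$$|L_\psi(\xi)-L_\psi(\xi')|\le C(1+\|\xi\|+\|\xi'\|)\,\|\xi-\xi'\|.\tag{13}$$

By the central limit theorem and bounded fourth moments, $\xi_N$ converges to $\xi\sim\mathcal N(0,I)$ in 2-Wasserstein distance. Lemma 9, (12) and (13) therefore give $\mathcal R\le\mathbb EL_\psi(\xi)+o(1)$.

For Gaussian $\xi$, each $G_x$ is standard normal. Since $\psi$ is odd, $\mathbb E(\psi(h+G)-G)^2$ depends only on $|h|$. Thus $\mathbb EL_\psi(\xi)=\rho_\psi(\pi)$.

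Finally, $\rho_\psi\ge M$ because $T-\psi(T)$ is an estimator of $H$. In Lemma 10, $d$ is only a numerical parameter. Sending it to infinity, and then $R$, gives $\inf_\psi\rho_\psi\le M$. □

### A.4 Proof of Theorem 3

*Proof.* The law of the pretraining data does not depend on $v$, so those data act only as randomization. The K-L loss is convex in the estimate, so we may average the randomization out. Let $\bar R$ be the left side of the claimed inequality, and assume it is finite.

Put $U_N=\sqrt{N/d}\,\tilde\theta$. By (8), $U_N$ is tight under any $v\in\mathcal E$, and by contiguity it is tight under $v=0$. Along a subsequence it converges jointly with the normalized score. Le Cam's third lemma then gives convergence in law under every $v$.

We use the asymptotic representation theorem (van der Vaart, 1998, Theorem 7.10). It applies to models that are differentiable in quadratic mean with nonsingular information. It states that the limit laws of a statistic converging under every local parameter are those of a randomized statistic in the Gaussian limit experiment. Here that experiment is $\mathbf T\sim\mathcal N(v,I)$. Calling the statistic $U$, Fatou's lemma gives $\mathbb E_v\|U-v\|^2\le d\bar R$ for all $v\in\mathcal E$.

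Now draw the $v_j$ as i.i.d. copies of $H$, and let $v'$ be a conditionally independent copy of $v$ given $\mathbf T$. With $P=\mathbb P(v\in\mathcal E\mid\mathbf T)$, and using $P\ge P^2$,

$$d\bar R\ge\mathbb E\big[P\operatorname{tr}\operatorname{Var}(v\mid\mathbf T,v\in\mathcal E)\big]\ge\tfrac12\mathbb E\big[\|v-v'\|^2;\ v,v'\in\mathcal E\big].$$

For each $j$, $\frac12\mathbb E(v_j-v_j')^2=M(\pi)$. Both $\mathbf T_j-v_j$ and $\mathbf T_j-v_j'$ are standard normal, so $\mathbb E(v_j-v_j')^4\le48$. The excluded event has probability at most $2\eta$. Cauchy–Schwarz gives $\bar R\ge M(\pi)-\frac12\sqrt{96\eta}\ge M(\pi)-5\sqrt\eta$. □

### A.5 Proof of Theorem 5

**Lemma 11.** *Let $\xi\sim\mathcal N(0,I)$, and let $F_x$ be jointly measurable with $\int\mathbb EF_x(G)^2\,d\nu<\infty$. Then*

$$\operatorname{Var}\int F_x(G_x)\,d\nu\le\frac1d\int\operatorname{Var}F_x(G)\,d\nu.$$

*Proof.* Let $c_k(x)$ be the coefficients of $F_x$ in the orthonormal Hermite basis. The variance on the left equals

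$$\sum_{k\ge1}\iint c_k(x)c_k(x')\langle u_x,u_{x'}\rangle^k\,d\nu\,d\nu=\sum_{k\ge1}\Big\|\int c_k(x)\,u_x^{\otimes k}\,d\nu\Big\|^2.$$

Apply Bessel's inequality, as in (12), to each coordinate of $c_k(x)u_x^{\otimes(k-1)}$. Since $\|u_x\|=1$, the $k$-th term is at most $d^{-1}\int c_k^2\,d\nu$. Sum over $k$. □

*Proof of Theorem 5.* Let

$$A_1(\xi)=\sup_{\psi\in\Psi_R}|L_\psi(\xi)-\rho_\psi(\pi)|,\qquad A_2(\xi)=\sup_{\psi\in\Psi_R}|S_\psi(\xi)-\rho_\psi(\pi)|.$$

Since $\hat\psi$ minimizes $\hat S$,

$$L_{\hat\psi}(\xi_N)\le\min_{\Psi_R}\rho_\psi(\pi)+A_1(\xi_N)+2A_2(\xi_N)+2\sup_{\Psi_R}|\hat S(\psi)-S_\psi(\xi_N)|.$$

Both $A_1$ and $A_2$ satisfy (13). By Lemmas 9 and 10 and inequality (12), it suffices to show that $\mathbb EA_1+\mathbb EA_2=O(RB^3/\sqrt d)$ for Gaussian $\xi$. In that case $L_\psi$ and $S_\psi$ both have mean $\rho_\psi(\pi)$.

For $k=0,1$, let $Z_k(u)$ be $\int G_x^k\mathbf 1\{T_x>u\}\,d\nu$ minus its mean. Lemma 11 gives $\mathbb E|Z_k(u)|\le d^{-1/2}$. If $F$ is $\Lambda$-Lipschitz and supported in $[-R-1,R+1]$, then $F(T)=\int F'(u)\mathbf 1\{T>u\}\,du$. Taking the supremum over such $F$,

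$$\mathbb E\sup_F\Big|\int G_x^kF(T_x)\,d\nu-\mathbb E\!\int G_x^kF(T_x)\,d\nu\Big|\le\Lambda\,\mathbb E\!\int_{-R-1}^{R+1}|Z_k|\le\frac{4R\Lambda}{\sqrt d}.$$

Now write

$$L_\psi=\|\xi\|^2/d+\int\psi(T_x)^2\,d\nu-2\int G_x\psi(T_x)\,d\nu.$$

The first term has standard deviation $\sqrt{2/d}$. The functions $\psi^2$, $\psi$ and $\psi'$ have Lipschitz constants at most $2B^3$, $B^2$ and $B^3$. This bounds $\mathbb EA_1$ and $\mathbb EA_2$ as required.

For the last claim, we may assume $m=m(\pi)<\infty$. By (1) and (11),

$$M_R-\mathrm{Lin}\le\mathbb E[G^2T^2]/R^2=(m+3)/R^2.$$

Also $M_R-\mathrm{Lin}\le1/(1+m)$, since $M_R\le1$. The geometric mean of these two bounds is at most $\sqrt3/R$. □

### A.6 Proof of Corollary 6

*Proof.* **Upper bound.** By Theorem 5, it suffices to show that if $R_n\to\infty$, $\pi_n\in\mathcal C$ and $M_{R_n}(\pi_n)\to a$, then $a\le\beta_p(\tau)$.

Pass to a vague limit $\pi'$, and let $f$ be the convolution of its symmetrization with $\phi$. The densities for $\pi_n$ and their derivatives converge pointwise to $f$ and $f'$. Fatou's lemma gives $a\le1-\int f'^2/f$, where the integral is zero if $\pi'=0$.

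If $p>0$, the sequence is tight and $\pi'\in\mathcal C$, so $a\le\beta_p(\tau)$. If $p=0$, then $\pi'(\{0\})\ge1-\tau$. Restore the missing mass with the law of $|\mathcal N(0,A^2)|$. The result lies in $\mathcal C$. The functional $\int f'^2/f$ is subadditive and homogeneous, so it increases by at most $1/(1+A^2)$. Let $A\to\infty$.

**Lower bound.** For $\pi\in\mathcal C$ and $0<\delta<1$, let $\pi_\delta$ mix $\pi$ with mass $\delta$ at zero. Concavity of the Bayes risk gives $M(\pi_\delta)\ge(1-\delta)M(\pi)$. Under $\pi_\delta$, the set

$$\mathcal E=\Big\{v:\ d^{-1}\sum_j|v_j|^p<\tau\Big\}$$

has probability tending to one as $d\to\infty$. Each $v\in\mathcal E$ has its profile in $\mathcal C$ for all large $N$. Apply Theorem 3, and let $d\to\infty$ and then $\delta\to0$. □

### A.7 Proof of Proposition 8

*Proof.* Normalize so that $\sum_iz_iz_i^\top=I$. Then $\kappa_i=\|z_i\|^2$ and $\mathcal R=\mathbb E\|\tilde\theta-\theta_*\|^2/d$. Put $\kappa=\max_i\kappa_i$, and let $\zeta_i$ be the label noise. The vector $\xi=\hat\theta-\theta_*$ is $\mathcal N(0,I)$ and is independent of the residuals $e_i=\zeta_i-z_i^\top\xi$. Here $\hat s_i=e_iz_i$. Let $V=\sum_i\hat s_i\hat s_i^\top$.

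The subexponential matrix Bernstein inequality (Tropp, 2012, Theorem 6.2) gives

$$\mathbb P\Big(\Big\|\sum_i(\zeta_i^2-1)z_iz_i^\top\Big\|>u\Big)\le2d\exp\Big(-\frac{u^2}{C\kappa(1+u)}\Big).$$

Replacing the rows $\zeta_iz_i^\top$ by $e_iz_i^\top$ changes the singular values by at most $\max_i|z_i^\top\xi|$. Every fixed $L^q$ norm of this maximum is $O(\sqrt{\kappa\log N})$. So $\|V-I\|\to0$ in every $L^q$. Consequently $\lambda_i=(1+o_p(1))\|\hat s_i\|^2$ uniformly in $i$, and $\max_i\lambda_i=O_p(\kappa\log N)=o_p(1)$.

The normal equations give

$$\tilde\theta-\theta_*=\xi+\Big(\sum_iw_iz_iz_i^\top\Big)^{-1}\sum_i(w_i-1)\hat s_i.$$

Since $|\log w_i|\le c\sqrt{\lambda_i}\le c$, this has norm at most $\|\xi\|+C\sqrt{d\|V\|}$. Hence $\|\tilde\theta-\theta_*\|^2/d$ is uniformly integrable.

We have $\max_i|w_i-1|=o_p(1)$ and $\sum_i(w_i-1-\log w_i)^2\le C\sum_i\lambda_i^2=o_p(d)$. Together with $\xi=V\xi+o_p(\sqrt d)$, these give

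$$\tilde\theta-\theta_*=\sum_ib_i\hat s_i+o_p(\sqrt d),\qquad b_i=\hat s_i^\top\xi+\log w_i.$$

The sum has norm at most $\|V\|^{1/2}\|b\|$.

Indices with $\hat s_i=0$ have $b_i=0$. For the others, $G_i=-\hat s_i^\top\xi/\|\hat s_i\|$ is standard normal given the residuals. For $i\notin A$,

$$\log r_i=\|\hat s_i\|G_i-\tfrac12(z_i^\top\xi)^2.$$

Clipping is 1-Lipschitz in both its argument and its level. Also $\mathbb E\sum_i(z_i^\top\xi)^4\le3\kappa d$ and $\sum_i(\sqrt{\lambda_i}-\|\hat s_i\|)^2=o_p(d)$. Therefore

$$\|\tilde\theta-\theta_*\|^2\le\sum_{i\notin A}\|\hat s_i\|^2(|G_i|-c)_+^2+\sum_{i\in A}\|\hat s_i\|^2(|G_i|+c)^2+o_p(d).$$

Since $\mathbb E\|\hat s_i\|^2\le\kappa_i$, the two sums have expectations at most $\varepsilon d$ and $\varepsilon d(1+c)^2$. Uniform integrability completes the proof. □

## B LIMITATIONS

- **Asymptotic regime.** Apart from Proposition 8, $N$ tends to infinity before $d$ does. The results do not cover misspecified targets, $d\gg N$, or the singular Fisher information of LoRA at initialization.
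- **Meaning of optimality.** The lower bounds are worst-case over models, and a particular model may allow lower risk. Theorem 1 does not cover weight functions chosen from the data.
- **Computation.** The leverages use the full empirical Fisher matrix. We have not analyzed diagonal approximations, and we report no experiments.
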